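\documentclass[11pt,reqno]{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cc}{\mathbf c}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Almost sure limit points of Kerov's diagrams\\ of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectra of two consecutive corners of an infinite Wigner matrix define a rectangular Young diagram. These diagrams tend in probability to the Vershik--Kerov--Logan--Shepp curve. We ask which shapes a single realization approaches along subsequences, when the entries are i.i.d.\ with mean $0$ and variance $1$. The limit points form a nonrandom set, governed by an index $\kappa\in\{0,1,\dots,\infty\}$ that is given by an integral test on the tail of the entries. Almost sure convergence holds exactly when $\kappa=0$, that is, when the fourth moment is finite. For finite $\kappa$ all limit points lie in an explicit $\kappa$-parameter family of alternating sums of Biane's curves. Regularly varying tails produce the whole family, while certain lacunary laws produce only one-parameter subfamilies indexed by rooted trees. For $\kappa=\infty$ the set is the closure of the union of all the families. The analogous results hold for Wishart matrices.
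\end{abstract}

\section{Introduction}

Let $S$ be a real symmetric matrix with eigenvalues $x_i$. Delete its last row and column, and let $y_j$ be the eigenvalues of the resulting matrix $\hat S$. The two sequences interlace, so the function
\begin{equation}\label{diagram}
w^S(x)=\sum_i|x-x_i|-\sum_j|x-y_j|=\tr|S-x|-\tr|\hat S-x|
\end{equation}
has slopes $\pm1$. It is Kerov's \emph{rectangular Young diagram} of $S$ (see \cite{Ker}, \cite{Ker1}).

Let $\{Z_{ij}\}_{i,j\ge1}$ be independent copies of a real random variable $Z$. Our only standing assumption is
\begin{equation}\label{assumption}
\E Z=0,\qquad \E Z^2=1 .
\end{equation}
Let $X_N$ be the symmetric $N\times N$ matrix with entries $Z_{ij}$ for $i\le j$, so that $\hat X_N=X_{N-1}$. Write $w_N^X$ for the diagram of $X_N/\sqrt N$. Bufetov \cite{Buf} proved that if all moments of $Z$ are finite, then $w_N^X$ converges uniformly, in probability, to the Vershik--Kerov--Logan--Shepp curve $\Omega$.

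One infinite array produces the whole sequence $w_1^X,w_2^X,\dots$, and each term depends strongly on a new row. \emph{Which shapes does this sequence approach infinitely often?} For the empirical spectral measure there is nothing to ask, because under \eqref{assumption} it converges almost surely. For the diagrams the answer is built from the curves that appear in \cite{Buf} in connection with \emph{Wishart} matrices.

For $z$ in the upper half-plane $\mathbb C_+$ let $u(z)\in\mathbb C_+$ be the root of $u+1/u=z$ with $|u|>1$. It extends continuously to $\mathbb R$. For $c\in\mathbb R$ define a Lipschitz function $B_c$ by
\begin{equation}\label{biane}
B_c'(x)=1-\frac2\pi\arg\bigl(u(x)-c\bigr),\qquad B_c(x)=|x-c|\ \text{ for large }|x|,
\end{equation}
where the argument is taken in $[0,\pi]$. Then $B_0=\Omega$. Up to a shift and a reflection, the $B_c$ are Biane's limit shapes \cite{Biane}; see Section 5. For a finite sequence $\cc=(c_1\ge\dots\ge c_k\ge0)$ set
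\begin{equation}\label{shape}
\Omega[\cc]=\Omega+\sum_{j=1}^k(-1)^{j-1}\bigl(B_{c_j}+B_{-c_j}-2B_0\bigr).
\end{equation}
In other words, we take the symmetric rectangular diagram with extrema $0,\pm c_j$ and replace each term $|x-c|$ of \eqref{diagram} by $B_c(x)$. Put
\[
\mathcal L_k=\{\Omega[\cc]:\ c_1\ge\dots\ge c_k\ge0\},
\]
and let $\mathcal L_\infty$ be the closure of $\bigcup_k\mathcal L_k$. Closures and limit points of diagrams always refer to uniform convergence on $\mathbb R$.

Let $T$ be a rooted tree with $k$ edges, possibly carrying real weights. Take the eigenvalues of its adjacency matrix $A_T$, together with those of the submatrix obtained by deleting the root. These $2k+1$ numbers are symmetric about $0$. Let $\cc(T)$ consist of the $k$ largest. For $0\le k\le\infty$ put
\[
\mathcal T_k=\{\Omega[a\,\cc(T)]:\ a\ge0,\ T\text{ a finite unweighted rooted tree with at most $k$ edges}\}.
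\]
Finally, let $p(t)=\PP(|Z|>t)$ and
\begin{equation}\label{kappa}
\kappa=\#\Bigl\{k\ge1:\ \int_1^\infty t^{2k+1}p(t)^k\,dt=\infty\Bigr\}.
\end{equation}
Since $t^2p(t)\le1$, the integral diverges exactly for $k\le\kappa$. We have $\kappa=0$ if and only if $\E Z^4<\infty$, and $\kappa=\infty$ if and only if $\E|Z|^s=\infty$ for all $s>2$.

\begin{theorem}\label{th1}
Assume \eqref{assumption}. Then $w_N^X\to\Omega$ uniformly in probability, and the set of limit points of $(w_N^X)_{N\ge1}$ almost surely equals a nonrandom set $\mathcal C$. Moreover:

a) $\mathcal T_\kappa\subset\mathcal C\subset\mathcal L_\kappa$.

b) If $\kappa\in\{0,1,\infty\}$, or if $p$ is regularly varying at infinity, then $\mathcal C=\mathcal L_\kappa$.

c) For every integer $k\ge1$ there is a law satisfying \eqref{assumption} with $\kappa=k$ and $\mathcal C=\mathcal T_k$.

d) The sequence $w_N^X$ converges almost surely if and only if $\E Z^4<\infty$.
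\end{theorem}

For example, if $p(t)\sim Ct^{-\gamma}$ with $\gamma>2$, then the limit points form a family of dimension $\lfloor 2/(\gamma-2)\rfloor$. The dimension jumps at $\gamma=4,\,3,\,8/3,\,5/2,\dots$

To the right of the point $2$, the function $\Omega[\cc]$ is a broken line whose corners are among the points $c_j+1/c_j$ with $c_j>1$. A path rooted at its end has distinct positive $c_j$. Thus part a) gives the index a geometric meaning for every law with $\kappa<\infty$: \emph{it is the largest number of corners that a limit point has in $(2,\infty)$}.

\begin{remark}
For $2\le\kappa<\infty$ the two bounds in a) differ. For instance, $\mathcal T_2$ consists of the shapes with $\cc=(a,0)$ and $\cc=(a\sqrt2,a)$. By b) and c), neither bound can be improved in terms of $\kappa$ alone. For an arbitrary irregular tail in this range we do not identify $\mathcal C$ exactly.
\end{remark}

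The curve $\Omega$ entered random matrix theory in Kerov's paper \cite{Ker1}, where the matrix is compressed to a uniformly random hyperplane. Fujie and Hasebe \cite{FH} treated rotationally invariant ensembles. For the diagrams $w_N^X$, fluctuations around $\Omega$ were studied by Erd\H os and Schr\"oder \cite{ES} and by Sodin \cite{Sod}, who also records almost sure convergence. These works on $w_N^X$ concern light-tailed entries. Almost sure limit points along nested corners have been studied for the largest eigenvalue, see \cite{PZ}.

The threshold in d) is the expected one. The area of $w_N^X$ is $2N^{-1}\sum_{i<N}Z_{iN}^2$, and by the Hsu--Robbins--Erd\H os theorem \cite{HR}, \cite{Erd} it converges almost surely exactly when $\E Z^4<\infty$. The main content of Theorem \ref{th1} is in a)--c), which to our knowledge are new. The closest work in that range is Aggarwal's local law \cite{Agg} for $2+\eps$ moments, which treats the rows containing large entries as exceptional. Our question is about exactly those rows.

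\begin{remark}
Kerov's random hyperplane behaves differently from the coordinate hyperplane. His diagrams converge almost surely under \eqref{assumption} alone (Proposition \ref{kerov}).
\end{remark}

We turn to Wishart matrices. Let $M=M(N)$ satisfy $M/N\to\alpha\in[1,\infty)$. Let $\mathcal W_N=(Z_{ij})_{i\le N,\,j\le M}$ and $Y_N=\mathcal W_N\mathcal W_N^t$, and let $w_N^Y$ be the diagram of $Y_N/N$. Set
\[
B^\alpha_c(x)=\sqrt\alpha\,B_{c/\sqrt\alpha}\Bigl(\frac{x-1-\alpha}{\sqrt\alpha}\Bigr),\qquad \Omega_\alpha=B^\alpha_{-1}.
\]
The function $\Omega_\alpha$ is the limit shape found in \cite{Buf}. The analogue of \eqref{shape} is
\[
\Omega_\alpha[\cc]=\Omega_\alpha+\sum_{j=1}^k(-1)^{j-1}\bigl(B^\alpha_{c_j^2}-B^\alpha_0\bigr).
\]

\begin{theorem}\label{th2}
Assume \eqref{assumption}. All statements of Theorem \ref{th1} hold for $w_N^Y$, with the same $\kappa$, after $\Omega$ is replaced by $\Omega_\alpha$ and $\Omega[\cc]$ by $\Omega_\alpha[\cc]$ in the definitions of $\mathcal L_k$ and $\mathcal T_k$.
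\end{theorem}

In the proofs we split the matrix into large and small entries, as in \cite{BC} and \cite{Agg}. Near the last index the large entries form a tree, and $\kappa$ counts the edges that this tree can have infinitely often. The small entries act through the substitution $z\mapsto u(z)$, as they do for finite rank deformations of Wigner matrices (see \cite{Noi}, \cite{CDG}).

Section 2 contains the deterministic facts. Sections 3 and 4 contain the proofs of the two theorems. Section 5 relates the results to those of Biane and Kerov.

\section{Continual Young diagrams}

A \emph{continual Young diagram} with center $b$ is a $1$-Lipschitz function equal to $|x-b|$ for large $|x|$. We need the larger space $\mathcal D$ of $1$-Lipschitz functions $w$ such that $w(x)-|x-b|\to0$ as $|x|\to\infty$, for some $b$. It is complete and separable in the uniform distance $\|\cdot\|$. For $w\in\mathcal D$ and $z\in\mathbb C_+$ put
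\begin{equation}\label{G}
G_w(z)=\frac1z\exp\int_{\mathbb R}\frac{w(x)-|x|}{2(z-x)^2}\,dx .
\end{equation}
This is Kerov's transform \cite{Ker}. It is continuous in $w$, it never vanishes, and $iyG_w(iy)\to1$ as $y\to\infty$. Integration by parts gives
\begin{equation}\label{arg}
\arg G_w(z)=\frac\pi2\bigl(P[w'](z)-1\bigr)\in[-\pi,0],
\end{equation}
where $P$ is the Poisson integral. Hence $\arg G_w$ determines $w'$, and so it determines $w\in\mathcal D$. Also, if $G_{w_n}\to G_w$ on a dense subset of $\mathbb C_+$, then $w_n'\to w'$ weak-$*$ in $L^\infty$.

For the diagram of a matrix $S$, Cramer's rule gives
\[
G_{w^S}(z)=\frac{\det(z-\hat S)}{\det(z-S)}=\int\frac{\mu(dt)}{z-t},
\]
where $\mu$ is the spectral measure of $S$ at the last basis vector $\ee$. It is called the \emph{transition measure} of $w^S$. Its mean is the center $b$.

\begin{lemma}\label{compact}
For every $K$, the diagrams $w^S$ with $\int|t|^{3/2}\mu(dt)\le K$ form a relatively compact subset of $\mathcal D$.
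\end{lemma}

\begin{proof}
Let $x\ge b$, let $\Pi$ be the spectral projection of $S$ on $(x,\infty)$, and let $Q=1-\ee\ee^t$. Since $0\le Q\Pi Q\le Q$,
\[
\tr(\hat S-x)_+\ge\tr\bigl(Q\Pi Q(S-x)\bigr)=\tr(S-x)_+-\int_{t>x}\bigl(2(t-x)+x-b\bigr)\mu(dt).
\]
By \eqref{diagram}, $w^S(x)-(x-b)=2\tr(S-x)_+-2\tr(\hat S-x)_+$. The case $x\le b$ is symmetric, and we obtain
\[
0\le w^S(x)-|x-b|\le4\int_{|t-b|>|x-b|}|t-b|\,\mu(dt).
\]
The centers are bounded. The right-hand side is bounded, and it tends to $0$ as $|x|\to\infty$ uniformly over the family. It remains to apply the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{lemma}\label{curves}
Formulas \eqref{biane} and \eqref{shape} define continual Young diagrams. We have $\|B_c-B_{c'}\|\le|c-c'|$ and
\begin{equation}\label{Gshape}
G_{B_c}=\frac1{u-c},\qquad G_{\Omega[\cc]}=\frac1u\prod_{j=1}^k\Bigl(1-\frac{c_j^2}{u^2}\Bigr)^{(-1)^j}.
\end{equation}
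\end{lemma}

\begin{proof}
The slope prescribed in \eqref{biane} lies in $[-1,1]$ and equals $\operatorname{sgn}x$ for large $|x|$. So it is the slope of a unique continual diagram $w$. By \eqref{arg}, the bounded harmonic functions $\arg G_w$ and $-\arg(u-c)$ have the same boundary values. With the normalization at infinity this gives $G_w=1/(u-c)$. The center is the coefficient of $z^{-2}$ in $G_w$, which is $c$.

The slope $B_c'(x)$ is monotone in $c$. Therefore $B_c-B_{c'}$ is monotone in $x$, with limits $\pm(c-c')$, and the Lipschitz bound follows. The same monotonicity shows that
\begin{equation}\label{alternating}
B_{s_1}-B_{s_2}+\dots+B_{s_{2n+1}},\qquad s_1\ge\dots\ge s_{2n+1},
\end{equation}
has slope in $[-1,1]$, so it is a continual diagram. The function $\Omega[\cc]$ has this form. By \eqref{G}, the transform of \eqref{alternating} is the alternating product of the transforms.
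\end{proof}

\begin{lemma}\label{trees}
Let $T$ be a weighted tree with root $o$, and let $\cc=\cc(T)$. Let $U$ be diagonal, equal to $U_0\in\mathbb C_+$ at even distance from $o$ and to $U_1\in\mathbb C_+$ at odd distance. Then
\begin{equation}\label{treeformula}
(U-A_T)^{-1}_{oo}=\frac1{U_0}\prod_j\Bigl(1-\frac{c_j^2}{U_0U_1}\Bigr)^{(-1)^j}.
\end{equation}
The sequence $\cc(T)$ does not depend on the signs of the weights. Every sequence $c_1>\dots>c_k>0$ comes from a path with $k$ positive weights, rooted at its end.
\end{lemma}

\begin{proof}
For $U_0=U_1$ the formula follows from Cramer's rule and interlacing. In general, let $s^2=U_0/U_1$, and let $D$ be diagonal, equal to $1$ at even and to $s$ at odd distance. Then $D(U-A_T)D=s(U_0/s-A_T)$, which reduces the claim to the scalar identity. Signs are removed by conjugating with a diagonal $\pm1$ matrix.

Strictly interlacing sequences have a transition measure with $k+1$ atoms. In our case this measure is symmetric, so its Jacobi matrix has zero diagonal. This matrix is the adjacency matrix of the required path.
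\end{proof}

The next lemma allows some of the $c_j$ to escape to infinity.

\begin{lemma}\label{closure}
Let $w\in\mathcal D$, and suppose that $G_{\Omega[\cc^n]}\to G_w$ on a dense subset of $\mathbb C_+$. Then $w\in\mathcal L_\infty$. If all $\cc^n$ have length $k$ and converge in $[0,\infty]^k$, then $w=\Omega[\cc]$, where $\cc$ consists of the finite coordinates of the limit.
\end{lemma}

\begin{proof}
The function $f_n=\sum_j(-1)^{j-1}\mathbf 1_{(0,c_j^n)}$ takes the values $0$ and $1$. Passing to a subsequence, assume that $f_n\to f$ weak-$*$ in $L^\infty(0,\infty)$. By \eqref{Gshape},
\begin{equation}\label{profile}
\arg G_{\Omega[\cc^n]}=\arg G_\Omega+\int_0^\infty f_n(t)\im\Bigl(\frac1{u-t}-\frac1{u+t}\Bigr)dt .
\end{equation}
The kernel is integrable, so the same formula connects $w$ and $f$. For $x>2$ the slope of $\Omega[\cc^n]$ is $1-2f_n(u(x))$. Hence $w'(x)=1-2f(u(x))$ for almost all $x>2$. Since $w\in\mathcal D$, we have $\int_2^\infty(1-w')<\infty$. Thus $f$ is integrable.

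For an integer $m$, let $w_{n,m}$ be obtained from $\Omega[\cc^n]$ by replacing each $c_j^n$ with $\min(c_j^n,m)$. This replaces $f_n$ by $f_n\mathbf 1_{(0,m)}$. For fixed $m$, these diagrams have bounded centers $b$ and equal $|x-b|$ outside a common interval. Along a further subsequence they converge uniformly, for every $m$, to some $w_m\in\mathcal L_\infty$. The Lipschitz bound of Lemma \ref{curves} gives
\[
\|w_{m'}-w_m\|\le2\int_m^{m'}f,\qquad m<m' .
\]
So $w_m$ converges uniformly. The limit is connected with $f$ by \eqref{profile}, and therefore it equals $w$.

In the second statement, the integrability of $f$ forces the number of infinite coordinates to be even. Their terms cancel in $w_m$, so $w_m=\Omega[\cc]$ for large $m$.
\end{proof}

\section{Proof of Theorem \ref{th1}}

We choose notation that will also serve in Section 4. Let $H=X_N/\sqrt N$, with index set $V=\{1,\dots,N\}$. The index $o=N$ is the \emph{root}, and $\ee$ is its basis vector. We write $i\sim j$, and call $\{i,j\}$ a \emph{pair}, if $\sqrt NH_{ij}$ is an entry of the array. At present this holds for all $i,j$, including $i=j$.

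Fix a countable dense set $\mathcal Z\subset\mathbb C_+$. For $\zeta\in\mathcal Z$ let $\eta=\im\zeta$, and let $U$ be the diagonal matrix with entries $U_j=u(\zeta)$. For a weighted tree $T$ rooted at $o$ put
\[
g_N=(\zeta-H)^{-1}_{oo},\qquad g_T=(U-A_T)^{-1}_{oo}.
\]
By Section 2,
\begin{equation}\label{dictionary}
g_N=G_{w_N^X}(\zeta),\qquad g_T=G_{\Omega[\cc(T)]}(\zeta).
\end{equation}

We use Wigner's theorem in the following form (see \cite[Ch.~2]{BS}). Let $W$ be symmetric, with i.i.d.\ centered entries on the pairs, of variance $(1+o(1))/N$ and bounded by $o(1)$. Then
\begin{equation}\label{wigner}
\max_j\Bigl|\frac1N\sum_{i:\,i\sim j}(\zeta-W)^{-1}_{ii}-(\zeta-U_j)\Bigr|\to0\qquad\text{in probability.}
\end{equation}
In particular $\im U_j\ge\eta$, so $\|(U-S)^{-1}\|\le1/\eta$ for every real symmetric $S$.

We also use Chernoff's bound. If $\Sigma$ is a sum of independent variables with values in $[0,\ell]$, then
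\begin{equation}\label{chernoff}
\PP(\Sigma\ge t)\le(3\,\E\Sigma/t)^{t/\ell}.
\end{equation}
Constants $C$ may depend on $\zeta$ and on the law of $Z$, but never on $N$.

Put $\eps_N=1/\log N$. A pair is \emph{large} if $|H_{ij}|>\eps_N$. This has probability $\pi_N\le(\log N)^2/N$. Let $A$ be the matrix that keeps only the entries of $H$ at large pairs. Applying the strong law of large numbers to $Z^2\mathbf 1_{|Z|>K}$, with $K$ arbitrarily large, we get
\begin{equation}\label{HS}
\tr A^2=o(N)\qquad\text{almost surely.}
\end{equation}

\begin{lemma}\label{subordination}
For each $\zeta\in\mathcal Z$ there are random numbers $r_N$, tending to $0$ almost surely, such that
\[
|g_N-\psi_o|\le\eta^{-1}\|(U-A)\psi-\ee\|+r_N
\]
for all vectors $\psi$ with $\|\psi\|\le1/\eta$ and at most $\sqrt N$ nonzero coordinates.
\end{lemma}

\begin{proof}
\emph{Step 1: decoupling.} Replace each entry of $H$ at a large pair by an independent sample of an entry conditioned not to be large. The resulting matrix $\tilde H$ has i.i.d.\ entries and is independent of $A$. We have $H=A+\tilde H-E$, where $E$ is the part of $\tilde H$ at large pairs.

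In each row of $E$ the moduli of the entries are independent and at most $\eps_N$, and their sum has mean $O(\sqrt N\pi_N)=o(1)$. By \eqref{chernoff}, this sum exceeds a fixed $t>0$ with probability smaller than any power of $1/N$. Hence $\|E\|\to0$ almost surely.

Write $\tilde H=W+m_NJ$, where $W$ is centered and $J_{ij}=\mathbf 1_{i\sim j}$. From \eqref{assumption} we get $|m_N|\le2(\log N)/N$ for large $N$. The entries of $W$ are bounded by $2\eps_N$ and have variance $s_N^2/N$ with $s_N\to1$. Put
\[
A'=A+m_NJ,\qquad R=(\zeta-A'-W)^{-1},\qquad \phi=(U-A')^{-1}\ee .
\]
Then $|g_N-R_{oo}|\le\|E\|/\eta^2$. For $\psi$ as in the statement, $\|m_NJ\psi\|\le CN^{-1/4}\log N$, and
\[
|\phi_o-\psi_o|\le\eta^{-1}\|(U-A')\psi-\ee\| .
\]
So it is enough to show that $R_{oo}-\phi_o\to0$ almost surely. In the next two steps all expectations are conditional on $A$, and the constants do not depend on $A$.

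\emph{Step 2: concentration.} We use the following inequality \cite[Theorem 2]{BBLM}. Let $F$ be a function of independent variables, and let $F_s$ be its value after the $s$th variable is resampled. Put $\mathcal V=\sum_s\E'|F-F_s|^2$, where $\E'$ averages over the resampling. Then $\|F-\E F\|_q\le C\sqrt q\,\|\sqrt{\mathcal V}\|_q$ for $q\ge2$, with an absolute constant $C$.

Take $F=R_{oo}$. By the resolvent identity, changing $W_{ij}$ by $d$ changes $F$ by at most
\[
2|d||R_{oi}||R_{oj}|+Cd^2\bigl(|R_{oi}|^2+|R_{oj}|^2\bigr).
\]
Since $|d|\le4\eps_N$ and $\sum_i|R_{oi}|^2\le\eta^{-2}$, we get
\[
\mathcal V\le C\eps_N^2\Bigl(1+\max_i\sum_jW_{ij}^2\Bigr).
\]
The maximum never exceeds $CN$. By \eqref{chernoff}, it exceeds a suitable constant with probability at most $CN\exp(-2\log^2N)$. For $q=\log N$ it follows that $\|\sqrt{\mathcal V}\|_q\le C\eps_N$. Therefore
\[
\PP\bigl(|R_{oo}-\E R_{oo}|>t\bigr)\le\Bigl(\frac C{t\sqrt{\log N}}\Bigr)^{\log N},
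\]
which is summable for each $t>0$.

\emph{Step 3: the mean.} We integrate by parts, as in \cite{KKP}. Applying $R$ to the identity $(\zeta-A'-W)\phi=\ee+(\zeta-U-W)\phi$ gives
\begin{equation}\label{identity}
R_{oo}-\phi_o=\sum_{i\sim j}R_{oi}W_{ij}\phi_j-\sum_jR_{oj}(\zeta-U_j)\phi_j ,
\end{equation}
where the first sum is over ordered pairs. Regard $R_{oi}$ as a function $h$ of $W_{ij}$. Then $h'=R_{oj}R_{ii}+R_{oi}R_{ji}$ for $i\ne j$, and $h'$ is half of this for $i=j$. Also $|h''|\le C(|R_{oi}|+|R_{oj}|)$. By the resolvent identity, the last sum changes by at most a bounded factor as $W_{ij}$ ranges over $[-2\eps_N,2\eps_N]$. Since $\E|W_{ij}|^3\le C\eps_N/N$, Taylor's formula yields
\[
\E\,W_{ij}R_{oi}=\frac{s_N^2}N\,\E h'+O\Bigl(\frac{\eps_N}N\Bigr)\E\bigl(|R_{oi}|+|R_{oj}|\bigr).
\]

Insert this in \eqref{identity} and use the Cauchy--Schwarz inequality. The remainders contribute $O(\eps_N)$. The terms $R_{oi}R_{ji}$ and the correction for $i=j$ contribute $O(N^{-1/2})$. Thus
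\[
\E R_{oo}-\phi_o=\E\sum_jR_{oj}\phi_j\Bigl(\frac{s_N^2}N\sum_{i:\,i\sim j}R_{ii}-(\zeta-U_j)\Bigr)+O(\eps_N).
\]
Replacing $R$ by $(\zeta-W)^{-1}$ inside the bracket changes the bracket by at most $C(N^{-1}\tr A'^2)^{1/2}$. This tends to $0$ almost surely, by \eqref{HS}. After the replacement the bracket is bounded and independent of $A$, and it tends to $0$ in probability by \eqref{wigner}. As $\sum_j|R_{oj}\phi_j|\le\eta^{-2}$, we conclude that $\E R_{oo}-\phi_o\to0$ almost surely.
\end{proof}

\begin{lemma}\label{local}
Fix $\delta\in(0,1)$. Almost surely, for all large $N$ there are finite weighted trees $T_N$ rooted at $o$ such that
\[
\limsup_{N\to\infty}|g_N-g_{T_N}|\le C\delta\qquad\text{for all }\zeta\in\mathcal Z,
\]
where $C$ does not depend on $\delta$. If $\kappa<\infty$, then $T_N$ has at most $\kappa$ edges, and its weights are entries of $H$ of modulus greater than $\delta$.
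\end{lemma}

\begin{proof}
Call a large pair \emph{heavy} if $|H_{ij}|>\delta$, and \emph{medium} otherwise. Put $q_N=Np(\delta\sqrt N)$. From \eqref{assumption} and \eqref{kappa} we have
\begin{equation}\label{sums}
q_N\to0,\qquad\sum_N\frac{q_N}N<\infty,\qquad\sum_Nq_N^k<\infty\iff k>\kappa .
\end{equation}

Let $K_N$ be the component of $o$ in the graph of heavy pairs. We count loops as cycles. If $K_N$ has a cycle, then it contains a self-avoiding path from $o$, of some length $l\ge0$, and one more edge joining the end of this path to one of its vertices. The probability of this is at most
\[
\sum_{l\ge0}(Cq_N)^l(l+1)\frac{q_N}N=O\Bigl(\frac{q_N}N\Bigr).
\]
By the Borel--Cantelli lemma, $K_N$ is a tree for all large $N$.

\emph{The case $\kappa<\infty$.} Put $k=\kappa+1$. The tree $K_N$ has at least $k$ edges with probability $O(q_N^k)$. So eventually it has at most $\kappa$ edges.

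The convergence of the $k$th integral in \eqref{kappa} implies $p(t)\le Ct^{-2-2/k}$. Hence $N\pi_N\le CN^{-1/k}\log^4N$. The component of $o$ in the graph of large pairs has more than $2k$ vertices with probability $O((N\pi_N)^{2k})$, which is summable.

Take $T_N=K_N$ and $\psi=(U-A_{T_N})^{-1}\ee$, extended by zero. Then $(A-A_{T_N})\psi$ involves only medium pairs among at most $2k$ vertices. Its norm is at most $2k\delta/\eta$, and Lemma \ref{subordination} applies.

\emph{The case $\kappa=\infty$.} Now the medium pairs have to be kept. Almost surely, for all large $N$:
\begin{itemize}
\item[(i)] each vertex belongs to at most $\log^3N$ large pairs;
\item[(ii)] in each row the sum of squares of the medium entries is at most $\log N$;
\item[(iii)] each component of the heavy graph has at most $\log N$ vertices.
\end{itemize}
The first two claims follow from \eqref{chernoff}. For the third, the expected number of heavy trees with $r=\lfloor\log N\rfloor$ edges is at most $CN(Cq_N)^r$, which is summable.

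Let $d(i)$ be the least number of medium edges on a path of large pairs from $o$ to $i$. Put $L=\lceil(\log N)^{2/3}\rceil$. Let $\Gamma$ be the connected graph formed by $o$ and all large pairs that meet $\{d\le L\}$. By (i) and (iii), it has at most $(\log N)^{4(L+2)}\le N^{1/8}$ vertices for large $N$.

We claim that eventually $\Gamma$ has at most one cycle. Explore it from $o$, treating the vertices in order of increasing $d$ and revealing their entries one at a time. The number of independent cycles equals the number of large pairs whose ends had both been discovered before the pair was revealed. While at most $N^{1/8}$ vertices are discovered, at most $N^{1/4}$ pairs with both ends discovered are tested. Each is large with conditional probability $\pi_N$. Two successes have probability at most $(N^{1/4}\pi_N)^2$, which is summable. This proves the claim.

If $\Gamma$ is a tree, put $T_N=\Gamma$. Otherwise consider its cycle together with the path joining the cycle to $o$. Since $K_N$ is a tree, one of these edges is medium. Delete it, and let $T_N$ be the remaining component of $o$, which is a tree. Put
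\[
\phi=(U-A_{T_N})^{-1}\ee,\qquad\chi(i)=\bigl(1-d(i)/L\bigr)_+,\qquad\psi=\chi\phi .
\]
Then $\psi_o=g_{T_N}$ and
\[
(U-A)\psi-\ee=-[A_{T_N},\chi]\phi-(A-A_{T_N})\psi .
\]
The last term involves only the deleted edge, so its norm is at most $\delta/\eta$.

The commutator vanishes on heavy edges. On medium edges its entries are at most $|H_{ij}|/L$ in modulus. Split it into the entries from a parent to a child and the entries from a child to a parent. In the first part the rows have disjoint supports, and in the second part the columns do. By (ii), the commutator has norm at most $2\sqrt{\log N}/L$, which tends to $0$. Lemma \ref{subordination} completes the proof.
\end{proof}

\begin{lemma}\label{zeroone}
The set of limit points of $(w_N^X)$ almost surely equals a nonrandom closed set $\mathcal C\subset\mathcal D$.
\end{lemma}

\begin{proof}
Replacing finitely many $Z_{ij}$ by zero changes $X_N/\sqrt N$ by $o(1)$ in the trace norm. By \eqref{diagram}, it changes $w_N^X$ by $o(1)$ uniformly. Kolmogorov's zero-one law shows that $\rho(w)=\liminf_N\|w_N^X-w\|$ is almost surely constant for each $w$. The function $\rho$ is $1$-Lipschitz or identically infinite, and $\mathcal D$ is separable. So $\rho$ almost surely equals a nonrandom function. The limit points are its zeros.
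\end{proof}

\begin{lemma}\label{attain}
Let $T$ be a rooted tree with $k\ge1$ edges and positive weights $a_1,\dots,a_k$. Suppose that for every $\eps>0$
\begin{equation}\label{diverge}
\sum_N\ \prod_{l=1}^kN\,\PP\Bigl(\Bigl|\frac{|Z|}{\sqrt N}-a_l\Bigr|<\eps\Bigr)=\infty .
\end{equation}
Then $\Omega[\cc(T)]\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $a=\min_la_l/2$ and $0<\eps<a$. Constants may now depend on $T$, but not on $\eps$. An \emph{embedding} at time $N$ is an injection $\iota$ of the vertices of $T$ into $V$ that sends the root to $o$ and edges to pairs. The number of embeddings is of order $N^k$.

Let $\mathcal E_{N,\iota}$ be the event that, for each $l$, the modulus of the entry of $H$ on the image of the $l$th edge is within $\eps$ of $a_l$. Let $\Sigma_n$ count the events $\mathcal E_{N,\iota}$ with $N\le n$ that occur. By \eqref{diverge}, $\E\Sigma_n\to\infty$. We show that
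\begin{equation}\label{second}
\E\Sigma_n^2\le(\E\Sigma_n)^2+C\,\E\Sigma_n .
\end{equation}

Embeddings with no common edge give independent events. Fix $(N,\iota)$, and consider those $(N',\iota')$ with $N'\ge N$ that share an edge with it. Suppose that $s$ non-root vertices of $\iota'(T)$ lie outside $\iota(T)$. There are at most $C(N')^s$ such embeddings. The edge from each of these $s$ vertices to its parent is not shared.

If $N'>N$, there is one more unshared edge. Indeed, the root $N'$ is then outside $\iota(T)$, and we may take the edge from a common vertex closest to this root to its parent. Since $N'p(a\sqrt{N'})\le a^{-2}$, the sum of $\PP(\mathcal E_{N',\iota'}\mid\mathcal E_{N,\iota})$ over all such $(N',\iota')$ is at most
\[
C+C\sum_{N'>N}p(a\sqrt{N'})\le C .
\]
The last step uses $\E Z^2<\infty$. This proves \eqref{second}.

Let $\mathcal E'_{N,\iota}$ be the part of $\mathcal E_{N,\iota}$ on which two further conditions hold:
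\begin{itemize}
\item[(1)] the sum of $A_{ij}^2$ over all other pairs that meet $\iota(T)$ is at most $\eps^2$;
\item[(2)] the second moment of the transition measure of the diagram is at most $K$.
\end{itemize}
Given $\mathcal E_{N,\iota}$, the sum in (1) has mean at most $C\,\E Z^2\mathbf 1_{|Z|>\eps_N\sqrt N}$, which tends to $0$. The moment in (2) equals $\sum_jH_{oj}^2$ and has bounded conditional mean. So we can choose $K$, independent of $\eps$, such that $\PP(\mathcal E'_{N,\iota})\ge\PP(\mathcal E_{N,\iota})/2$ for all large $N$.

The corresponding count $\Sigma_n'$ satisfies $\Sigma'_n\le\Sigma_n$, and $\E\Sigma'_n\ge\E\Sigma_n/3$ for large $n$. By \eqref{second} and the Paley--Zygmund inequality, $\PP(\Sigma_n'\ge\E\Sigma'_n/2)$ stays bounded away from $0$. Hence, with positive probability, some $\mathcal E'_{N,\iota}$ occurs for infinitely many $N$.

On $\mathcal E'_{N,\iota}$ let $T'$ be the tree $\iota(T)$ with weights taken from $H$. Then $|g_{T'}-g_T|\le C\eps$, because signs are irrelevant. Lemma \ref{subordination} with $\psi=(U-A_{T'})^{-1}\ee$, together with (1), gives
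\[
|g_N-g_T|\le C\eps+r_N\qquad\text{for large }N.
\]
By (2) and Lemma \ref{compact}, the diagrams at these times lie in a compact set that does not depend on $\eps$. By Lemma \ref{zeroone} and \eqref{dictionary}, this set contains some $w^\eps\in\mathcal C$ whose transform is within $C\eps$ of that of $\Omega[\cc(T)]$ at each $\zeta\in\mathcal Z$. As $\eps\to0$, the only possible accumulation point of $w^\eps$ is $\Omega[\cc(T)]$. Since $\mathcal C$ is closed, the lemma follows.
\end{proof}

We can now prove the statements of Theorem \ref{th1}.

\emph{Convergence in probability.} Apply Lemma \ref{subordination} with $\psi=\ee/U_o$. Since $\E\|A\ee\|^2\to0$, we get $g_N\to1/U_o$ in probability, and $1/U_o$ corresponds to $\Omega$. The second moments of the transition measures are tight. So the laws of the diagrams are tight by Lemma \ref{compact}, and every limit law is concentrated at $\Omega$.

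\emph{The inclusion $\mathcal C\subset\mathcal L_\kappa$.} Take a realization for which Lemma \ref{local} holds for all $\delta=1/2,1/3,\dots$, and let $w$ be a limit point. A diagonal choice and \eqref{dictionary} give trees $T^n$ with $G_{\Omega[\cc(T^n)]}\to G_w$ on $\mathcal Z$. If $\kappa=\infty$, apply the first part of Lemma \ref{closure}. If $\kappa<\infty$, pad each $\cc(T^n)$ with zeros to length $\kappa$, pass to a subsequence converging in $[0,\infty]^\kappa$, and apply the second part.

\emph{The inclusion $\mathcal T_\kappa\subset\mathcal C$.} Convergence in probability gives $\Omega\in\mathcal C$. It remains to check \eqref{diverge} when $1\le k\le\kappa$ and all weights equal some $a>0$. Choose $\lambda>1$ with $a(\lambda-1)<\eps$. Put $\beta=2+2/k$ and
\[
s_j=\lambda^{\beta j}\,\PP(\lambda^j<|Z|\le\lambda^{j+1}).
\]
Then $\lambda^{\beta j}p(\lambda^j)=\sum_{i\ge0}\lambda^{-\beta i}s_{j+i}$. The triangle inequality in $\ell^k$ gives
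\[
\infty=\int_1^\infty t^{2k+1}p(t)^k\,dt\le C_{\lambda,k}\sum_{j\ge0}\bigl(\lambda^{\beta j}p(\lambda^j)\bigr)^k\le C'_{\lambda,k}\sum_{j\ge0}s_j^k .
\]
For large $j$, the number of $N$ with $\lambda^j<a\sqrt N\le\lambda^{j+1}$ is of order $\lambda^{2j}$. For each of them the probability in \eqref{diverge} is at least $\lambda^{-\beta j}s_j$. Together these $N$ contribute at least a constant times $s_j^k$. So \eqref{diverge} holds, and a) is proved.

\emph{Part b).} We have $\mathcal T_0=\mathcal L_0$ and $\mathcal T_1=\mathcal L_1$. By Lemmas \ref{curves} and \ref{trees}, the shapes of paths with $k$ positive weights are dense in $\mathcal L_k$. So in the remaining cases it suffices to show that $\mathcal C$ contains these shapes for all finite $k\le\kappa$.

If $p$ is regularly varying, its index is at most $-2$. Each probability in \eqref{diverge} is then at least a constant times $p(\sqrt N)$ for large $N$. The series diverges by \eqref{sums}.

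If $\kappa=\infty$, consider the tree of height $k$ in which all weights equal $a$ and each vertex of depth $l-1$ has $d_l$ children. Restricting to functions of the depth, we see that its spectral measure at the root is that of the path with weights $a\sqrt{d_1},\dots,a\sqrt{d_k}$. Hence this path has its shape in $\mathcal T_\infty\subset\mathcal C$. Such weight vectors are dense in $(0,\infty)^k$, and $\mathcal C$ is closed.

\emph{Part c).} Take $t_1$ large and $t_{n+1}=t_n^3$. Let $Z$ be symmetric with $\PP(|Z|=t_n)=t_n^{-2-2/k}$ for $n\ge1$. Put the remaining mass at $\pm t_0$, where $t_0$ is chosen so that $\E Z^2=1$. The $l$th integral in \eqref{kappa} converges together with $\sum_nt_n^{2-2l/k}$. Thus $\kappa=k$.

By \eqref{HS}, eventually all entries of $\sqrt NH$ have modulus at most $N$. For large $N$ the interval $(\delta\sqrt N,N]$ contains at most one $t_n$. So all weights of the tree in Lemma \ref{local} have the same modulus. In the proof of $\mathcal C\subset\mathcal L_\kappa$ we may therefore assume that $\cc(T^n)=a_n\cc(T)$, with a fixed unweighted tree $T$ and $a_n\to a\in[0,\infty]$. Lemma \ref{closure} gives $w=\Omega[a\,\cc(T)]$ if $a<\infty$, and $w=\Omega$ if $a=\infty$.

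\emph{Part d).} If $\E Z^4=\infty$, then $\mathcal C\supset\mathcal T_1$ has more than one point. If $\E Z^4<\infty$, then $\mathcal C=\{\Omega\}$. In this case $\sup_N\|H\|<\infty$ almost surely, by the Bai--Yin theorem (see \cite[Ch.~5]{BS}). By Lemma \ref{compact} the sequence of diagrams is relatively compact, so it converges to $\Omega$.\qed

\section{Proof of Theorem \ref{th2}}

Let $V$ be the disjoint union of the $N$ row indices and the $M$ column indices, and put
\[
H=\frac1{\sqrt N}\begin{pmatrix}0&\mathcal W_N\\ \mathcal W_N^t&0\end{pmatrix}.
\]
The root $o$ is the row $N$, and a pair consists of a row and a column. Let $\mathcal Z$ be a countable dense subset of the open first quadrant, so that the points $z=\zeta^2$ are dense in $\mathbb C_+$. Put
\[
v=v(z)=\sqrt\alpha\,u\Bigl(\frac{z-1-\alpha}{\sqrt\alpha}\Bigr),\qquad\text{so that}\qquad z=\frac{(v+1)(v+\alpha)}v .
\]
Define $U_j=(v+1)/\zeta$ for rows and $U_j=(v+\alpha)/\zeta$ for columns. The product of these two values is $v$. Define $g_N$ and $g_T$ as in Section 3.

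\begin{lemma}\label{wishartshapes}
The functions $\Omega_\alpha[\cc]$ are continual Young diagrams that depend continuously on $\cc$, and Lemma \ref{closure} holds for them. Relation \eqref{wigner} remains true, and \eqref{dictionary} becomes
\[
g_N=\zeta\,G_{w_N^Y}(z),\qquad g_T=\zeta\,G_{\Omega_\alpha[\cc(T)]}(z).
\]
\end{lemma}

\begin{proof}
After an affine change of variables, Lemma \ref{curves} gives $G_{B^\alpha_c}=1/(v-c)$ and $\|B_c^\alpha-B_{c'}^\alpha\|\le|c-c'|$. The function $\Omega_\alpha[\cc]$ is an alternating sum as in \eqref{alternating}, over the sequence $c_1^2,\dots,c_k^2,-1$, with $0$ inserted before $-1$ if $k$ is odd. So it is a continual diagram, and
\[
G_{\Omega_\alpha[\cc]}=\frac1{v+1}\prod_j\Bigl(1-\frac{c_j^2}v\Bigr)^{(-1)^j}.
\]
Comparison with \eqref{treeformula} gives the formula for $g_T$. The row block of $(\zeta-H)^{-1}$ is $\zeta(z-Y_N/N)^{-1}$, which gives the formula for $g_N$.

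In the proof of Lemma \ref{closure}, use the numbers $c_j^2$ in place of $c_j$, both in $f_n$ and in the truncation. The kernel in \eqref{profile} becomes $\im\frac1{v-t}$, which is integrable. The slope for $x>(1+\sqrt\alpha)^2$ is $1-2f_n(v(x))$. The rest of that proof is unchanged.

The function $G=1/(v+1)$ satisfies $z=1/G+\alpha/(1-G)$ and is the Stieltjes transform of the Marchenko--Pastur law. By the Marchenko--Pastur theorem (see \cite[Ch.~3]{BS}), the trace of the row block of $(\zeta-W)^{-1}$, divided by $N$, tends to
\[
\frac\zeta{v+1}=\zeta-\frac{v+\alpha}\zeta .
\]
The trace of the column block is larger by $(M-N)/\zeta$. After division by $N$ it tends to $\zeta-(v+1)/\zeta$. These two limits are \eqref{wigner}.
\end{proof}

The proofs of Lemmas \ref{subordination} and \ref{local} use only \eqref{wigner}, \eqref{HS}, the bound $|V|\le CN$ and the independence of the entries. So they apply as written. Three other points of Section 3 depend on the model, and we check them now.

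\emph{The zero-one law.} Replace finitely many $Z_{ij}$ by zero. By the strong law of large numbers, each affected column of $\mathcal W_N$ has norm $O(\sqrt N)$ almost surely. Hence $Y_N/N$ changes by $O(N^{-1/2})$ in the trace norm, and Lemma \ref{zeroone} follows as before.

\emph{Condition (2) in Lemma \ref{attain}.} Let $y$ be the last row of $\mathcal W_N/\sqrt N$, and let $Q$ be the matrix formed by the other rows. The second moment of the transition measure is
\[
\|y\|^4+\|Qy\|^2 .
\]
Condition on the $k$ bounded entries of the embedded tree. Then $y$ and $Q$ are independent, and $\E\|y\|^2\le C$. The matrix $Q$ is the sum of a fixed matrix of bounded norm and a matrix with independent centered entries of variance at most $1/N$. Hence $\E\|Qy\|^2\le C\,\E\|y\|^2$. Markov's inequality, applied to $\|y\|^2$ and to $\|Qy\|^2$, provides the constant $K$. With $k=0$, the same argument gives the tightness needed for convergence in probability.

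The rest of the proof of Lemma \ref{attain} is unchanged. There are still of order $N^k$ embeddings, and the row $N'>N$ is still absent at time $N$.

\emph{The norm bound in part d).} If $\E Z^4<\infty$, then $\|Y_N\|/N\to(1+\sqrt\alpha)^2$ almost surely, by the Yin--Bai--Krishnaiah theorem (see \cite[Ch.~5]{BS}).

With these facts, the concluding argument of Section 3 proves Theorem \ref{th2}.\qed

\section{Connection with Biane's curves and Kerov's theorem}

Stieltjes inversion in \eqref{Gshape} shows that the transition measure of $B_c$ is
\[
\frac{\sqrt{4-x^2}}{2\pi(1-cx+c^2)}\,dx\quad\text{on }[-2,2],
\]
with an additional atom of mass $1-c^{-2}$ at $c+1/c$ when $|c|>1$. For $c\ne0$ this is an affine image of a Marchenko--Pastur law. Comparing transition measures (see \cite{Biane}, \cite{Mel}), we find that Biane's curve with parameter $c\ge0$ is $B_{-c}(x-c)$. In the same way, $B^\alpha_{-1}$ is the curve $\Omega_\alpha$ of \cite{Buf}.

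If $\nu$ is the spectral measure of a tree $T$ at its root, then
\[
G_{\Omega[\cc(T)]}(z)=\int\frac{\nu(dt)}{u(z)-t}.
\]
So the transition measure of this shape is the monotone convolution of $\nu$ with the semicircle law, the operation that appears for finite rank deformations in \cite{CDG}. Formula \eqref{shape} says that on diagrams this operation is affine, and that it sends $|x-c|$ to $B_c$.

Finally, we return to Kerov's original setting. Let $\tilde w_N$ be the diagram formed by the eigenvalues of $X_N/\sqrt N$ and of its compression to a uniformly random hyperplane, independent of the array.

\begin{proposition}\label{kerov}
Under \eqref{assumption}, $\|\tilde w_N-\Omega\|\to0$ almost surely.
\end{proposition}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $X_N/\sqrt N$. Almost surely their empirical measure tends to the semicircle law (see \cite[Ch.~2]{BS}), and $\sum_i\lambda_i^2\le2N$ for large $N$. Condition on such an array. The transition measure $\mu_N$ of $\tilde w_N$ is distributed as $\sum_i\gamma_i^2\delta_{\lambda_i}/\sum_i\gamma_i^2$, with independent standard Gaussian $\gamma_i$.

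Let $h$ be a bounded continuous function or the function $|x|^{3/2}$. Then $\max_i|h(\lambda_i)|\le CN^{3/4}$ and $\sum_i|h(\lambda_i)|^2\le CN^{3/2}$. By Bernstein's inequality, for every $t>0$,
\[
\PP\Bigl(\Bigl|\frac1N\sum_i(\gamma_i^2-1)h(\lambda_i)\Bigr|>t\Bigr)\le C\exp(-c_tN^{1/4})
\]
with some $c_t>0$. By the Borel--Cantelli lemma, almost surely $\mu_N$ tends weakly to the semicircle law and $\int|x|^{3/2}d\mu_N$ stays bounded. Lemma \ref{compact} now gives the result.
\end{proof}

\end{document}
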